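# mSAM Is Flatter than SAM: A Proof by Comparing Two Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Behdin et al. proved that, at the edge of linear stability, Sharpness-Aware Minimization (SAM) sits at a minimum at least as flat as that of SGD, and micro-batch SAM (mSAM) at one at least as flat as that of SAM. We prove this theorem at full strength in a few lines, starting from the update rules. The proof applies convexity of the squared Euclidean norm once and then compares two unit vectors. It needs no matrix decomposition of the mSAM dynamics, no spectral mapping argument and no eigenvalue perturbation inequality. For uniformly sampled micro-batches, the same comparison gives the exact sharpness of mSAM and tolerates a factor-$m$ error in the noise alignment assumption.

## 1 Introduction

An overparameterized network has many minima, and an optimizer can remain only at those that are stable for its dynamics. Stability limits the largest eigenvalue of the Hessian, called the *sharpness* [2], and training is often observed to run near this limit [3, 4]. One can therefore compare optimizers through the sharpness at their edges of stability.

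SAM [5] takes an ascent step before evaluating each gradient. Its variant mSAM takes a separate ascent step on each of $m$ micro-batches. The main theorem of Behdin et al. [1, Theorem 3.2] states that the sharpness at the edge does not increase from SGD to SAM, or from SAM to mSAM. We give a simpler proof of this theorem.

**Related Work:** The closest work is [1], which supplies the model, both theorems of Section 3, and the idea of combining a stability comparison with noise alignment. We know of no other proof of the three-way ordering. Agarwala and Dauphin [6] identify the edge for full-batch unnormalized SAM, and Long and Bartlett [7] treat the normalized case. Stability conditions for stochastic SAM, under various modelling choices, appear in [8, 9, 10].

The quantities we compare are the linearized losses with a gradient-norm penalty. This view of SAM is known; see Compagnoni et al. [11]. Luo et al. [12] use stochastic differential equations to show that smaller micro-batches strengthen a variance penalty, and Andriushchenko and Flammarion [13] show an advantage of per-example ascent in diagonal linear networks. We use the penalty viewpoint to shorten the argument of [1].

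**Our Contributions:**

- We prove the flatness theorem of [1], and the stability comparison preceding it, without auxiliary lemmas. The complete argument is Appendix A.
- We make the ordering quantitative and weaken the alignment assumption when micro-batches are sampled uniformly.
- We clarify the role of the stability criterion. This includes a counterexample to the remark in [1] that the stability comparison is independent of alignment.

The last two items are by-products and are not used in the main proof.

## 2 Algorithms

Let $\mathcal L_1,\dots,\mathcal L_n$ be the per-example losses on $\mathbb R^d$, and let $\mathcal L_T$ be their average over a batch $T$. A mini-batch $\mathcal S$ of size $B$ is drawn uniformly, with or without replacement. It is split, by any rule, into equal micro-batches $\mathcal S_1,\dots,\mathcal S_m$.

Fix a learning rate $\eta>0$ and a radius $\rho\ge 0$. Subscripts $k=1,2,3$ refer to SGD, SAM and mSAM. Each method updates $x\leftarrow x-\eta\, d_{k,\mathcal S}(x)$, where

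$$
d_{1,\mathcal S}(x)=\nabla\mathcal L_{\mathcal S}(x),\qquad
d_{2,\mathcal S}(x)=\nabla\mathcal L_{\mathcal S}\big(x+\rho\nabla\mathcal L_{\mathcal S}(x)\big),\qquad
d_{3,\mathcal S}(x)=\frac1m\sum_{j=1}^m d_{2,\mathcal S_j}(x).
$$

The ascent step is unnormalized, as in [1, Assumption 3.2].

## 3 Justification of the Flatness Ordering

This section sets out the model of [1] and states the two theorems. Their proofs are in Appendix A.

### 3.1 Linear Stability

Near a minimum $w$, the model replaces $\nabla\mathcal L_i(w+u)$ by $A_iu$, where the Hessian $A_i$ is symmetric and positive semi-definite (PSD). Write $A_T$ for the average over $T$, and $H=\mathbb E A_{\mathcal S}$ for the full Hessian. Then $d_{k,\mathcal S}(w+u)=J_{k,\mathcal S}\,u$, with

$$
J_{1,\mathcal S}=A_{\mathcal S},\qquad
J_{2,\mathcal S}=A_{\mathcal S}(I+\rho A_{\mathcal S}),\qquad
J_{3,\mathcal S}=\frac1m\sum_{j=1}^m A_{\mathcal S_j}(I+\rho A_{\mathcal S_j}).
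\tag{1}
$$

Put $J_k=\mathbb E J_{k,\mathcal S}$ and $\Sigma_k=\mathbb E[(J_{k,\mathcal S}-J_k)^2]$. These matrices depend on $w$ and are symmetric PSD. We write $\lambda_1$ for the largest eigenvalue.

Behdin et al. start from the two-part test of [2]:

$$
\eta\,\lambda_1(J_k)\le2\qquad\text{and}\qquad\eta^2\lambda_1(\Sigma_k)\le1.
\tag{2}
$$

Their alignment assumption $J_k=\beta\Sigma_k$ reduces it to the criterion on which they base both proofs:

$$
\text{stable: }\ \alpha\lambda_1(J_k)\le1,\qquad
\text{unstable: }\ \alpha\lambda_1(J_k)>1,\qquad
\text{at the edge: }\ \alpha\lambda_1(J_k)=1.
\tag{3}
$$

We also use (3), and allow any constant $\alpha>0$ common to the three methods. (The reduction gives $\alpha=\max\{\eta/2,\eta^2/\beta\}$. The second entry is printed as $\eta^2\beta$ in [1], which does not affect the argument.)

Beyond (3), we need alignment only for the SGD noise. The proof in [1] uses it at the same two minima as we do.

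**Assumption 3.1.** For a fixed $\beta>0$, the minimum satisfies $H=\beta\Sigma_1$. Equivalently, $\mathbb E[A_{\mathcal S}^2]=H^2+H/\beta$.

### 3.2 Application to the Three Methods

For a unit vector $u$, let

$$
Q_k(w,u)=u^\top J_k u .
$$

This is the mean pull of method $k$ back towards $w$ from the point $w+u$. Since $\lambda_1(J_k)=\max_{\|u\|=1}Q_k(w,u)$, a method is stable when no pull exceeds $1/\alpha$. It is at the edge when the largest pull equals $1/\alpha$.

**Theorem 3.1** ([1, Theorem 3.1]). *At every minimum, $Q_1\le Q_2\le Q_3$. In particular, in the sense of (3), (a) instability of SGD implies instability of SAM, and (b) instability of SAM implies instability of mSAM.*

### 3.3 Implications for Sharpness

**Theorem 3.2** ([1, Theorem 3.2]). *Let SGD, SAM and mSAM be at the edge of stability at minima $w_1,w_2,w_3$, respectively, with Hessians $H_1,H_2,H_3$. If Assumption 3.1 holds at $w_2$ and $w_3$, then*

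$$
\lambda_1(H_1)\ \ge\ \lambda_1(H_2)\ \ge\ \lambda_1(H_3).
$$

The idea behind the second inequality is as follows. If $w_3$ were sharper than $w_2$, then SAM would pull harder along the sharpest direction of $w_3$ than along any direction of $w_2$. Since mSAM pulls at least as hard as SAM, it would be unstable at $w_3$. Table 1 compares this route with the original one.

| Step | Proof in [1] | Appendix A |
|---|---|---|
| Preparation | Matrix variance lemma, applied within and across batches, and a correction matrix $\Omega$ | Read $Q_k$ off the update rules |
| mSAM against SAM | Positivity of $\Omega$ and Weyl's inequality | Convexity of the squared norm |
| One minimum against another | Spectral mapping for a matrix polynomial, then inversion of that polynomial | Termwise comparison at two unit vectors |

*Table 1: Ingredients of the two proofs.*

## 4 Numerical Examples

Both examples are exact. They use $d=1$, $n=3$ and $B=m=2$, with sampling without replacement.

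### 4.1 The Hypotheses Can Be Met

Take $\rho=1$ and per-example curvatures $h-\sqrt h,\ h,\ h+\sqrt h$, where $h\ge1$. Then $\Sigma_1=h/6$, so Assumption 3.1 holds with $\beta=6$ for every such $h$. Moreover,

$$
J_1=h,\qquad J_2=h^2+\tfrac76h,\qquad J_3=h^2+\tfrac53h .
$$

For $\alpha=1/3$, the three edges occur at

$$
h=3,\qquad h=\frac{\sqrt{481}-7}{12}\approx1.24,\qquad h=\frac{\sqrt{133}-5}{6}\approx1.09.
$$

### 4.2 The Criterion Matters

It is remarked in [1] that Theorem 3.1 does not depend on alignment, although the proof there uses (3). If one goes back to test (2), part (b) is false.

Take curvatures $0,1,1$, with $\rho=6$ and $\eta=3/7$. The pair $(J_{2,\mathcal S},J_{3,\mathcal S})$ equals $(2,\tfrac72)$ with probability $\tfrac23$ and $(7,7)$ with probability $\tfrac13$. Hence

$$
\eta^2\Sigma_2=\tfrac{50}{49}>1,\qquad \eta J_3=2,\qquad \eta^2\Sigma_3=\tfrac12 .
$$

Thus SAM fails (2), while mSAM passes it.

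## 5 A Deeper Investigation of the Ordering

The two results of this section are proved in Appendix B.

**Dependence on $m$:** Suppose the split into micro-batches is uniformly random. Set $\kappa=m$ for sampling with replacement. Set $\kappa=(mn-B)/(n-B)\ge m$ for sampling without replacement, with $B<n$.

**Proposition 5.1.** *Under this sampling scheme:*

*(a) If mSAM is at the edge at a minimum satisfying Assumption 3.1, its sharpness is the positive root $h$ of*

$$
(1+\kappa\rho/\beta)\,h+\rho h^2=1/\alpha .
$$

*For $\rho>0$ this root is strictly decreasing in $m$. The case $m=1$ is SAM.*

*(b) In Theorem 3.2, Assumption 3.1 can be weakened to $\Sigma_1\preceq H_2/\beta$ at $w_2$ and $\Sigma_1\succeq H_3/(\kappa\beta)$ at $w_3$.*

**How does the ascent step change the noise?** Unlike part (b), part (a) of Theorem 3.1 survives under test (2). The calculation also shows why we ask for alignment of the SGD noise only.

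**Proposition 5.2.** *(a) At every minimum, $\lambda_1(\Sigma_2)\ge\lambda_1(\Sigma_1)$. Consequently, if SGD fails (2), so does SAM.*

*(b) If $\rho>0$ and $H\ne0$, then $J_1=\beta\Sigma_1$ and $J_2=\beta\Sigma_2$ cannot both hold at the same minimum with the same $\beta$.*

The inequality in (a) was suggested by the commutator bound of Kittaneh and Kosaki [14] for operator monotone functions. We prove it directly.

## 6 Discussion

The ordering of SGD, SAM and mSAM rests on two observations. Averaging gradients before taking their squared norm can only lower it. Under alignment, the pull of SAM increases with both $u^\top Hu$ and $\|Hu\|$, and a top Hessian eigenvector maximizes both.

By Proposition 5.2(b), demanding exact alignment of all three methods at each minimum would make the theorem vacuous for $\rho>0$. We have therefore assumed only the two consequences of alignment that the proof in [1] uses, namely (3) and Assumption 3.1. Section 4.1 shows that these are consistent. The common threshold in (3) remains a modelling hypothesis. It agrees with (2), for $\alpha=\eta/2$, whenever the second condition of (2) is satisfied. As in [1], the results concern the linearized, unnormalized dynamics.

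## A Proofs of the Results in Section 3

**Proof of Theorem 3.1.** The batch Hessians are symmetric, and $A_{\mathcal S}$ is the average of the $A_{\mathcal S_j}$. So (1) gives

$$
Q_1=u^\top Hu,\qquad
Q_2=Q_1+\rho\,\mathbb E\|A_{\mathcal S}u\|^2,\qquad
Q_3=Q_1+\rho\,\mathbb E\,\frac1m\sum_{j=1}^m\|A_{\mathcal S_j}u\|^2 .
\tag{4}
$$

The squared norm of an average lies between $0$ and the average of the squared norms. Hence $Q_1\le Q_2\le Q_3$. Maximizing over unit $u$ gives (a) and (b). $\square$

**Proof of Theorem 3.2.** With maxima taken over unit vectors,

$$
\lambda_1(H_2)=\max_uQ_1(w_2,u)\le\max_uQ_2(w_2,u)=1/\alpha=\lambda_1(H_1).
$$

Now suppose $\lambda_1(H_3)>\lambda_1(H_2)$. Let $v$ be a unit top eigenvector of $H_3$, and let $u$ be a unit vector with $Q_2(w_2,u)=1/\alpha$. Both $v^\top H_3v$ and $\|H_3v\|$ equal $\lambda_1(H_3)$, while both $u^\top H_2u$ and $\|H_2u\|$ are at most $\lambda_1(H_2)$. Substituting Assumption 3.1 into (4),

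$$
\begin{aligned}
Q_3(w_3,v)\ \ge\ Q_2(w_3,v)&=(1+\rho/\beta)\,v^\top H_3v+\rho\|H_3v\|^2\\
&>(1+\rho/\beta)\,u^\top H_2u+\rho\|H_2u\|^2=Q_2(w_2,u)=1/\alpha .
\end{aligned}
$$

So mSAM is unstable at $w_3$, a contradiction. $\square$

## B Proofs of the Results in Section 5

**Proof of Proposition 5.1.** Fix a minimum $w$ and a unit vector $u$, and let $s^2=\frac1n\sum_i\|A_iu-Hu\|^2$. For a uniform batch $T$ of size $b$, the usual formula for the variance of a sample mean gives

$$
\mathbb E\|A_Tu-Hu\|^2=\frac{s^2}{b}\quad\text{with replacement},\qquad
\mathbb E\|A_Tu-Hu\|^2=\frac{s^2}{b}\cdot\frac{n-b}{n-1}\quad\text{without}.
$$

The value at $b=B$ is $u^\top\Sigma_1u$, and the value at $b=B/m$ is $\kappa$ times this. Each micro-batch is a uniform batch of size $B/m$, so (4) becomes

$$
Q_3(w,u)=u^\top Hu+\rho\|Hu\|^2+\kappa\rho\,u^\top\Sigma_1u .
\tag{5}
$$

The same formula with $1$ in place of $\kappa$ gives $Q_2$.

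(a) When $\Sigma_1=H/\beta$, a top eigenvector of $H$ maximizes all three terms of (5). Setting the maximum equal to $1/\alpha$ gives the stated equation. For $\rho>0$, its left side is strictly increasing in both $h>0$ and $\kappa$, and $\kappa$ is strictly increasing in $m$.

(b) By (5), the weakened hypotheses give

$$
Q_3(w_3,v)\ge(1+\rho/\beta)\,v^\top H_3v+\rho\|H_3v\|^2,\qquad
Q_2(w_2,u)\le(1+\rho/\beta)\,u^\top H_2u+\rho\|H_2u\|^2
$$

for all unit $u,v$. These bounds replace the only use of Assumption 3.1 in the proof of Theorem 3.2. $\square$

**Proof of Proposition 5.2.** Write $X=A_{\mathcal S}$, $D=X-H$ and $\sigma=\lambda_1(\Sigma_1)$. Choose a unit vector $v$ with $\Sigma_1v=\sigma v$. Since $\mathbb ED=0$, $\mathbb E[DX]=\Sigma_1$ and $X^2=XH+XD$,

$$
C:=\mathbb E\big[(Dv)^\top(J_{2,\mathcal S}-J_2)v\big]
=\sigma+\rho\sigma\,v^\top Hv+\rho\,\mathbb E\big[(Dv)^\top X(Dv)\big].
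\tag{6}
$$

The Cauchy–Schwarz inequality gives $C^2\le\sigma\,v^\top\Sigma_2v$.

(a) Since $H$ and $X$ are PSD, $C\ge\sigma$. Hence $v^\top\Sigma_2v\ge\sigma$, the case $\sigma=0$ being trivial. Together with $\lambda_1(J_2)\ge\lambda_1(J_1)$ from Theorem 3.1, this proves the claim about (2).

(b) Suppose $H=\beta\Sigma_1\neq0$. Then $Hv=hv$ with $h=\beta\sigma>0$. Cauchy–Schwarz for the semi-inner product $\mathbb E[a^\top Xb]$ gives

$$
\sigma^2=\big(\mathbb E[(Dv)^\top Xv]\big)^2\le h\;\mathbb E\big[(Dv)^\top X(Dv)\big].
$$

So (6) yields $C\ge c\sigma$, where $c=1+\rho h+\rho/\beta>1$. Therefore

$$
\beta\,v^\top\Sigma_2v\ \ge\ \beta\sigma c^2=hc^2>hc=v^\top J_2v,
$$

and $J_2\ne\beta\Sigma_2$. $\square$
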